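# WORST CASE TARGETS FOR ACTIVITY GRIDS WITH INDEPENDENT DURATIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A project with uncertain durations needs a margin between its nominal completion time and its target. We determine, up to absolute constants, the smallest margin that guarantees a shortfall aspiration level criterion of $1-\gamma$ on the $n\times n$ activity grid with equal nominal durations. The deviations from the nominal durations are independent, and each may follow any law in a given family of zero mean laws with bounded first absolute moments. The formula holds for every such family, every $n\ge2$ and every risk level.

When only the variance $\sigma^2$ is given, the margin has order $\sigma n\big((\ln n)^{3/4}+\gamma^{-1/2}\big)$. The exponent $3/4$ falls to $1/4$ if the activities must share one law. The deflected linear decision rule in Chen's thesis *Goal Driven Optimization* requires order $\sigma n^{3/2}\gamma^{-1/2}$. Hence, for fixed $\gamma$, its margin can be reduced by a factor of order $\sqrt n/(\ln n)^{3/4}$ and no more.

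The main step is a construction. It assigns delays of different sizes to disjoint sets of activities. A single path nevertheless collects as much delay, up to a constant, as if every activity could suffer delays of every size.

## 1. INTRODUCTION

The goal driven model of Chen [5] chooses decisions that meet a target with low risk, using partial information on the distributions. Its project management application is tested on a grid of activities, taken from Chen, Sim and Sun [6]. The durations are independent and are described by their means, variances, supports and deviation measures. Equality of these parameters across activities does not require equality of the laws.

A safe approximation must protect against every distribution consistent with this information. The worst such distribution therefore limits every possible improvement of the model. We find this limit on the square grid.

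**Notations.** We write $x^+=\max\{x,0\}$ and $K=\lfloor\log_2n\rfloor$, with $n\ge 2$. The letters $c,C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$. Random deviations of activity durations carry a tilde.

### 1.1 Safe Targets for Projects

Meilijson and Nádas [12] bounded project tardiness under arbitrary dependence, and Meilijson [11] studies such bounds on grids. Padmanabhan, Natarajan and Murthy [13] compute worst case expected completion times from partial covariance information. These models allow dependent durations. Independence is a nonconvex restriction on the joint law, and the approximation in [5] exploits it only through finite forward and backward deviations.

### 1.2 Longest Paths in a Grid

With independent and identically distributed weights, the longest path in a grid is the subject of last passage percolation. Martin [10] gave an integral condition sufficient for linear growth. Ganguly, Ginsburg and Nam [7] showed that finite variance is not sufficient. For a tail of order $t^{-2}$, they proved a lower bound of order $n(\ln n)^{3/4}/\ln\ln n$.

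The closest results are those of Baslingker, Spivak and Virág [2, 3]. For a common law, they obtained the sharp condition for linear growth and finite size estimates of the mean. In particular, the tail $t^{-2}$ gives order exactly $n(\ln n)^{3/4}$. We claim no novelty for the order of the mean under a common law.

By Chebyshev's inequality, the tail $t^{-2}$ dominates every zero mean law of unit variance. This comparison looks wasteful. The dominating law has infinite variance, so no admissible law comes close to it at all scales at once. We show that on the grid the comparison loses only a constant, because different activities can serve different scales.

### 1.3 Purpose of the Paper

The paper has three aims.

- To give a two-sided formula for the worst case conditional value-at-risk (CVaR) of the completion time when each activity independently takes its own law from a given family.
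- To determine how much is gained by also assuming identical laws.
- To compare the best possible margin with that of the deterministic approximation in [5].

## 2. THE WORST CASE MARGIN

### 2.1 Model of Uncertainty

The grid has nodes $\{0,\ldots,n\}^2$ and $2n(n+1)$ arcs, each pointing one step right or up. A *path* runs from $(0,0)$ to $(n,n)$. Arc $e$ has duration $b+\tilde z_e$, so the completion time is $2nb+T(\tilde{\boldsymbol z})$, where
$$T(\boldsymbol z)=\max_{\text{paths }\Gamma}\ \sum_{e\in\Gamma}z_e .$$

**Assumption 1.** The variables $\tilde z_e$ are independent. The law of each belongs to $\mathcal F$, a nonempty family of zero mean laws with bounded first absolute moments.

For an integrable variable $Y$, let $q_Y$ be its nonincreasing quantile function. Thus $q_Y(U)$ has the law of $Y$ when $U$ is uniform on $(0,1)$. For $0<p\le1$,
$$CVaR_{1-p}(Y)=\frac1p\int_0^pq_Y(u)\,du=\inf_\beta\Big\{\beta+\frac1p\mathrm E(Y-\beta)^+\Big\}.\tag{2.1}$$
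This functional is monotone, subadditive and positively homogeneous in $Y$, and nonincreasing in $p$; see [14]. At $p=1$ it is the mean.

**Definition 1.** For $0<\gamma\le1$, the *worst case margin* is
$$W_n(\gamma)=\sup\ CVaR_{1-\gamma}\big(T(\tilde{\boldsymbol z})\big),$$
where the supremum is over all distributions satisfying Assumption 1. We write $W_n^{\rm id}(\gamma)$ for the supremum when all arcs must have the same law.

By Theorem 1(c) of [5], the shortfall aspiration level criterion of a prospect is the supremum of the levels $1-\gamma$ at which its CVaR is nonpositive. We use this description also for degenerate prospects. For $\gamma<1$, a target $\tau$ then guarantees a criterion of at least $1-\gamma$ exactly when $\tau\ge2nb+W_n(\gamma)$.

### 2.2 A Formula for the Margin

The formula uses only the worst case CVaR of a single activity,
$$\eta(p)=\sup\{CVaR_{1-p}(\tilde z):\ \text{the law of }\tilde z\text{ is in }\mathcal F\}.$$
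This function is finite, nonnegative and nonincreasing. Put
$$a_k=2^{-k}\eta(4^{-k}),\qquad p_j=\Big(\frac j{2n}\Big)^2\gamma^{1/j},$$
$$A_n=n\Big(\sum_{k=1}^Ka_k^{4/3}\Big)^{3/4},\qquad B_n(\gamma)=\max_{j=1,\ldots,n}\ j\,\eta(p_j).$$

**Theorem 1.** Under Assumption 1, for every $n\ge2$ and $0<\gamma\le1$,
$$\max\Big\{10^{-7}A_n,\ \frac1{64}B_n(\gamma)\Big\}\ \le\ W_n(\gamma)\ \le\ 716A_n+44B_n(\gamma).$$

The lower bound is proved in Section 3 and the upper bound in the Appendix.

**Remark:** In $A_n$, the supremum over $\mathcal F$ is taken separately for each $k$, inside the sum. Estimates for a common law give a lower bound only with the supremum outside the sum. The term $B_n(\gamma)$ describes $j$ simultaneous exceptional delays. It is analogous to Latała's formula [8] for moments of sums.

**Remark:** Since $T$ is subadditive, the upper bound is also a safe margin for unequal nominal durations, including those produced by a resource allocation. The lower bound concerns equal nominal durations.

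We shall use the following standard facts.

**Lemma 1.**

(a) If $\mathrm P(\mathcal E)=p$, then $CVaR_{1-p}(Y)\ge\mathrm E(Y\mid\mathcal E)$. If $Y\ge0$, then $CVaR_{1-p}(Y)\le\mathrm E(Y)/p$. Replacing $Y$ by a conditional expectation does not increase its CVaR.

(b) If $Z\ge1$ is integrable, then $CVaR_{1-p}(\ln Z)\le\ln\mathrm E(Z)+\ln(1/p)$.

(c) If $\mathrm E(Y)=0$, then $\frac p{1-p}CVaR_{1-p}(Y)$ is nonnegative and nondecreasing in $p\in(0,1)$.

**Proof:** Part (a) follows from (2.1) and Jensen's inequality. For (b), apply Jensen's inequality to $p^{-1}\int_0^p\ln q_Z$. For (c), the function $p\mapsto\int_0^pq_Y$ is concave and vanishes at $0$ and $1$. ∎

## 3. CONSTRUCTION OF WORST CASE DISTRIBUTIONS

### 3.1 Delays of One Size

**Lemma 2.** Let each arc $e$ in a set $\mathcal A$ be independently *open* with a probability $\epsilon_e\in(0,1/4]$, and *closed* otherwise. Define
$$\tilde y_e=\begin{cases}\eta(\epsilon_e)&e\in\mathcal A\text{ open},\\[2pt] -\dfrac{\epsilon_e}{1-\epsilon_e}\,\eta(\epsilon_e)&e\in\mathcal A\text{ closed},\\[6pt] 0&e\notin\mathcal A.\end{cases}$$
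Then $W_n(\gamma)\ge CVaR_{1-\gamma}(T(\tilde{\boldsymbol y}))$. Moreover, $\tilde y_e\ge-\eta(1/4)/3$ for every arc.

**Proof:** For $e\in\mathcal A$, choose a law in $\mathcal F$ that nearly attains $\eta(\epsilon_e)$. Realize it as $q_e(U_e)$ with independent uniform variables $U_e$, and call $e$ open when $U_e\le\epsilon_e$. Give the other arcs any law in $\mathcal F$.

Condition on which arcs are open. The conditional mean of $\tilde{\boldsymbol z}$ tends uniformly to $\tilde{\boldsymbol y}$ as the chosen laws approach the suprema. Convexity of $T$ and Lemma 1(a) give the first claim. Lemma 1(c) gives the second. ∎

**Proposition 1.** We have $W_n(\gamma)\ge B_n(\gamma)/64$. Also, $B_n(\gamma)\ge na_k$ for $1\le k\le K$.

**Proof:** Fix $j\le n$, and let $p=p_j$ and $s=\lfloor n/j\rfloor$. Then $\gamma^{1/j}/16\le s^2p\le1/4$.

Place $j$ consecutive $s\times s$ blocks on the diagonal. Let $\mathcal A$ contain the $s^2$ horizontal arcs of each block that are not on its top side. Apply Lemma 2 with $\epsilon_e=p$.

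Every block can be crossed with weight zero along its left and top sides. A block containing an open arc can be crossed with weight at least
$$\eta(p)\Big(1-\frac{(s-1)p}{1-p}\Big)\ge\frac{\eta(p)}2 .$$
Independently of the others, each block contains an open arc with probability at least $s^2p/2\ge\gamma^{1/j}/32$.

The number of such blocks stochastically dominates $\sum_{i\le j}\xi_i\zeta_i$, where the $\xi_i$ and $\zeta_i$ are independent Bernoulli variables with means $\gamma^{1/j}$ and $1/32$. The event that all $\xi_i$ equal one has probability $\gamma$, and on this event the sum has mean $j/32$. Lemma 1(a) gives $W_n(\gamma)\ge j\eta(p_j)/64$.

For the second claim, take $j=\lfloor2^{1-k}n\rfloor$. Then $2^{-k}n\le j\le n$ and $p_j\le4^{-k}$. ∎

### 3.2 A Network That Reaches a Set of Positive Area

A path must be able to reach a large delay anywhere in a set of substantial area. On the way, it must travel through regions reserved for smaller delays. The next lemma provides both features. Its geometry is that of a Cantor set of positive area, as in Osgood's classical curves.

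We call the first coordinate of the plane *time*. The *duration* of a segment is the length of its time interval. If the segment is the graph of an affine function $F$ on $(\alpha,\alpha')$, its *sleeve* is
$$\big\{(u,y):\ \alpha<u<\alpha',\ |y-F(u)|<\min\{u-\alpha,\alpha'-u\}^2\big\}.$$
Define
$$\lambda_i=2^{-i}\frac{i+2}{2i+2},\qquad\text{so that}\qquad 2^{-i-1}\le\lambda_i\le2^{-i}.$$
A *box of order $i$* is a rectangle $(a,a+\lambda_i)\times(y-\lambda_i,y+\lambda_i)$. Its *entrance* is $(a,y)$ and its *exit* is $(a+\lambda_i,y)$. Its *core* is the part lying over the open middle half of its time interval. Let $Q_0=(0,1)\times(-1,1)$, a box of order zero.

**Lemma 3.** For every integer $I\ge1$, there are $4^I$ boxes of order $I$, called *cells*, and finitely many segments, called *links*, with the following properties.

(a) The cells and the sleeves of the links are pairwise disjoint subsets of $Q_0$.

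(b) Every point in the core of a cell lies on the graph of a continuous piecewise linear function $h$ on $[0,1]$, called its *route*, with $h(0)=h(1)=0$. Outside the time interval of that cell, the graph consists of whole links.

(c) Every route satisfies
$$|h'|\le2(I+1)^2,\qquad\int_0^1(h')^2\le60,\qquad\sum_{\text{links of the route}}\sqrt{\text{duration}}\le8 .$$

**Proof:** Put $g_i=2^{-i-3}/((i+1)(i+2))$. Direct calculation gives
$$\lambda_{i+1}+2g_i=\frac{\lambda_i}2,\qquad\frac{\lambda_i}{2g_i}=2(i+2)^2,\qquad\Big(\frac{\lambda_i}4\Big)^2\le2g_i.\tag{3.1}$$
The last inequality follows from $(i+1)(i+2)\le2^{i+2}$.

Starting from $Q_0$, subdivide each box of order $i<I$ as follows. Let $(a,y)$ be its entrance. For each $a'\in\{a,a+\lambda_i/2\}$, create:

- two boxes of order $i+1$, with entrances $(a'+g_i,\ y\pm\lambda_i/2)$;
- a horizontal link, the *bypass*, from $(a',y)$ to $(a'+\lambda_i/2,y)$;
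- four links, the *ramps*, joining $(a',y)$ to the two new entrances and the two new exits to $(a'+\lambda_i/2,y)$.

The ramps have duration $g_i$ and slopes $\pm2(i+2)^2$.

(a) The two halves of a box occupy disjoint time intervals, so consider one half. At time distance $v<g_i$ from either of its ends, the three links present are at least $8v$ apart vertically. Their sleeves have half-height at most $v^2$. They are therefore disjoint and stay in the box.

At the remaining times, only the bypass and the two new boxes are present. The sleeve of the bypass has half-height at most $(\lambda_i/4)^2\le2g_i$. Points of the new boxes have vertical distance from the bypass strictly between $2g_i$ and $\lambda_i-2g_i$. Induction on the order proves (a).

(b) In each box of order less than $I$ containing the point, use the two ramps of the sub-box containing it and the bypass of the other half. Within the cell, go straight from the entrance to the point, and then straight to the exit.

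(c) The two segments inside the cell have slopes of absolute value at most $4$. This and (3.1) give the slope bound. A ramp created in a box of order $i$ contributes $\lambda_i(i+2)^2$ to the integral, so
$$\int_0^1(h')^2\le16+2\sum_{i\ge0}2^{-i}(i+2)^2=60.$$
The route uses three links for each $i<I$, each of duration at most $2^{-i-1}$. Finally, $3\sum_{i\ge0}2^{-(i+1)/2}<8$. ∎

### 3.3 Delays of Many Sizes on Disjoint Sets

We refine a path scale by scale while controlling the sum of the squared changes in slope. This idea comes from the matching literature [1, 9] and is used for last passage percolation in [7]. The additional requirement here is that the scales use disjoint sets of arcs, fixed before any delay is observed.

**Theorem 2.** Let $\mathcal K\subseteq\{32,\ldots,K-6\}$ be a nonempty arithmetic progression with difference $30$. Let $r_k\ge0$ satisfy $\sum_{k\in\mathcal K}r_k^4\le1$. There are pairwise disjoint sets $\mathcal A_k$, $k\in\mathcal K$, of horizontal arcs with the following property.

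Suppose that the arcs of these sets are opened independently, those of $\mathcal A_k$ with probability $4^{-k}$. Then a path can be chosen, depending on the outcome, whose number $N_k$ of open arcs in $\mathcal A_k$ satisfies
$$\mathrm E(N_k)\ge\frac{r_k\,n\,2^{-k}}{4352}\qquad\text{for all }k\in\mathcal K.$$

**Proof:** Identify $(t,x)\in\mathbb Z^2$ with the horizontal arc whose tail is $(t,t+x)$, if that arc exists. Let $f$ be 1-Lipschitz on $[0,n]$ with $f(0)=f(n)=0$. Then $t+f(t)$ is nondecreasing from $0$ to $n$. Hence the integer points on the graph of $f$ with $0<t<n$ are arcs of a common path.

We construct disjoint subsets of $\mathbb Z^2$ and a random function $f$ of this kind. Points that are not arcs may be given auxiliary random states, since they never lie on the graph. (In fact every point of the sets below lies on such a graph for some outcome, so all of them are arcs.)

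*Step 1: Parameters.* Raise $r_k$ to $1$ at the smallest and largest elements $k_-,k_+$ of $\mathcal K$, and define
$$\rho_k=\max_{j\in\mathcal K}2^{-|k-j|/30}r_j,\qquad\delta_k=2^{-12}\rho_k^2,\qquad\ell_k=\frac{2^{k+6}}{\rho_k},\qquad I_k=\Big\lceil2\log_2\frac1{\delta_k}\Big\rceil .$$
Then $r_k\le\rho_k\le1$ and $\sum_k\rho_k^4\le3\cdot\frac{17}{15}<4$. Consecutive values of $\rho_k$ differ by a factor of at most two. Consequently,
$$\sum_k\delta_k^2\le2^{-22},\qquad\delta_k\ell_k^2=4^k,\qquad\ell_{k_+}\le n,\tag{3.2}$$
and, whenever $k'=k-30m\in\mathcal K$ with $m\ge1$,
$$\ell_{k'}\le2^{-29m}\ell_k,\qquad\delta_{k'}\ell_{k'}\le2^{-29m}\delta_k\ell_k.\tag{3.3}$$
We also have
$$\frac{\delta_k^2}4\le\lambda_{I_k}\le\delta_k^2,\qquad2(I_k+1)^2\delta_k\le\frac12,\qquad\delta_k\ell_k\lambda_{I_k}\ge1.\tag{3.4}$$
The first statement follows from the definition of $I_k$. The second follows from $8(x+1)^22^{-x}\le1/2$ for $x\ge12$. In the third, the left side is at least $2^{k-32}\rho_k^5$, while $\rho_k\ge2^{-(k-k_-)/30}$ and $k_-\ge32$.

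*Step 2: A deterministic family of tubes.* A *tube of level $k$* is the image of $Q_0$ under a map
$$\Phi(u,y)=\big(t_0+Lu,\ x_0+L(\theta u+\delta_ky)\big),\qquad\ell_k\le L\le2\ell_k.$$
Its *axis* is the image of the segment $y=0$, which has duration $L$ and slope $\theta$. The tube is *active* if $|\theta|\le1/2$.

Any interval of length at least $\ell$ can be cut into equal pieces with length in $[\ell,2\ell]$. Cut the segment from $(0,0)$ to $(n,0)$ in this way into axes of tubes of level $k_+$. These tubes are the *roots*.

In each active tube of level $k$, place the image under $\Phi$ of the network of Lemma 3 with $I=I_k$. The *target set* of the tube consists of the integer points in the images of the cores of the cells. Inactive tubes have no target set and no children.

The children of an active tube come from a Whitney type subdivision of its links. Let $d_m=2^{-14m}$. For a link with time interval $(\alpha,\alpha')\subseteq(0,1)$, put $G_0=\emptyset$ and, for $m\ge1$,
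$$G_m=\begin{cases}(\alpha+d_m,\ \alpha'-d_m)&\text{if }\alpha'-\alpha\ge3d_m,\\ \emptyset&\text{otherwise.}\end{cases}$$
The set $G_m\setminus G_{m-1}$ consists of at most two intervals, each of length at least $d_m$.

Suppose $k'=k-30m\in\mathcal K$. The image of the part of the link over such an interval has duration at least $d_m\ell_k\ge\ell_{k'}$, by (3.3). Cut it into axes of tubes of level $k'$. The tubes obtained from all links and all such $m$ are the *children*.

A child of level $k'$ has vertical half-height at most
$$2\delta_{k'}\ell_{k'}\le2^{-28m}\delta_k\ell_k\le d_m^2\,\delta_kL.$$
It therefore lies in the image of the sleeve of its link. Children on the same link have disjoint time intervals. By Lemma 3(a), all children of a tube are pairwise disjoint, lie inside it, and avoid its target set. It follows by induction that **all target sets are pairwise disjoint**. Let $\mathcal A_k$ be the union of the target sets of level $k$.

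We record two estimates. First, the image of a core has time interval of length $L\lambda_{I_k}/2$ and vertical sections of length $2\delta_kL\lambda_{I_k}$. Both are at least $2$, by (3.4). An open interval of length $v\ge2$ contains at least $v/2$ integers. A target set of level $k$ therefore has at least
$$4^{I_k}\,\delta_kL^2\lambda_{I_k}^2/4\ \ge\ 4^k/16$$
points. Hence
$$\mathrm P(\text{a given target set contains an open point})\ge1-\exp(-1/16)\ge1/17.\tag{3.5}$$

Second, the part of a link outside $G_m$ has duration at most
$$\min\{\alpha'-\alpha,\ 3d_m\}\le\sqrt{3d_m(\alpha'-\alpha)}.$$
By Lemma 3(c), the images of these parts along any one route have total duration at most
$$14\cdot2^{-7m}L.\tag{3.6}$$

*Step 3: The random path.* Start with $f=0$ and declare the roots *visited*. Process the visited active tubes in decreasing order of level.

In each such tube, select an open point of the target set if there is one, and otherwise select any point of that set. Use a fixed order to break ties. Replace the axis by the image of the route through the selected point. Declare visited the children that lie on the links of this route.

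The time intervals of two visited tubes are disjoint unless one tube descends from the other. In particular, visited tubes of the same level have total duration at most $n$. Also, $f$ agrees with the axis of a tube when that tube is processed. Selected points stay on the graph, since nothing is changed later in the time interval of the selected cell.

Each new slope has the form $\theta+\delta_kh'$, and its absolute value is at most $1$ by (3.4). The final function $f$ is therefore 1-Lipschitz, with $f(0)=f(n)=0$.

Since $\int_0^1h'=0$, a replacement increases $\int(f')^2$ by $\delta_k^2L\int_0^1(h')^2$. Thus
$$\int_0^n(f')^2\le60n\sum_k\delta_k^2\le60\cdot2^{-22}n.\tag{3.7}$$

*Step 4: Every level occupies at least half of the time.* Fix $k\in\mathcal K$ and ignore the finitely many endpoints of the intervals constructed. Let $t$ be a time that is not covered by a visited active tube of level $k$. Among the visited tubes of level at least $k$ that cover $t$, take the one of lowest level. Such a tube exists because the roots cover $[0,n]$. There are three cases.

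1. The tube is inactive. Then $|f'(t)|>1/2$. By (3.7), such times have measure at most $240\cdot2^{-22}n$.
2. The tube is active and $t$ is in the time interval of its selected cell. By (3.4) and (3.2), such times have measure at most $2^{-22}n$, over all levels together.
3. The tube is active, has level $k+30m$ with $m\ge1$, and $t$ belongs to a link of its route. Then $t$ is outside the image of $G_m$, since otherwise a visited child of level at least $k$ would cover it. By (3.6), such times have measure at most $14n\sum_{m\ge1}2^{-7m}<n/8$.

The three measures sum to less than $n/2$. For every outcome, the number of visited active tubes of level $k$ is therefore at least
$$\frac{n/2}{2\ell_k}=\frac{\rho_kn2^{-k}}{256}.$$

Whether a given tube is visited depends only on the states in the target sets of its ancestors. These sets are disjoint from its own target set. By (3.5), conditionally on being visited, an active tube selects an open point with probability at least $1/17$. Summing over the active tubes of level $k$ gives $\mathrm E(N_k)\ge\rho_kn2^{-k}/4352$. ∎

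### 3.4 Proof of the Lower Bound in Theorem 1

Proposition 1 gives the term $B_n(\gamma)/64$. It also gives $na_k\le64W_n(1)$ for each $k\le K$.

Let $\mathcal K$ be a nonempty residue class modulo $30$ in $\{32,\ldots,K-6\}$. By the duality of $\ell^4$ and $\ell^{4/3}$, choose $r_k\ge0$ with $\sum r_k^4\le1$ and
$$\sum_{k\in\mathcal K}a_kr_k=\Big(\sum_{k\in\mathcal K}a_k^{4/3}\Big)^{3/4}.$$

Apply Lemma 2 to the sets of Theorem 2. An open arc of $\mathcal A_k$ has weight $2^ka_k$. Every other horizontal arc has weight at least $-2a_1/3$, and vertical arcs have weight zero. A path has $n$ horizontal arcs, so
$$W_n(1)\ge\frac n{4352}\Big(\sum_{k\in\mathcal K}a_k^{4/3}\Big)^{3/4}-\frac23na_1.$$
It follows that $n\big(\sum_{k\in\mathcal K}a_k^{4/3}\big)^{3/4}\le4352\cdot44\,W_n(1)$.

There are at most $30$ classes, and at most $37$ indices $k\le K$ lie outside them. The triangle inequality gives
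$$A_n\le(30\cdot4352\cdot44+37\cdot64)\,W_n(1)\le10^7\,W_n(\gamma).\qquad∎$$

## 4. APPLICATIONS

### 4.1 Known Mean and Variance

Let $\mathcal V$ be the family of laws with mean zero and variance $\sigma^2>0$. Let $\mathcal V_2$ consist of its two-point laws that are bounded below by $-\sigma$. Under $\mathcal V_2$, all durations are nonnegative when $b\ge\sigma$.

**Theorem 3.**

(a) Uniformly in $n\ge2$ and $0<\gamma\le1$, the margins have the following orders.

| Family | $W_n(\gamma)$ | $W_n^{\rm id}(\gamma)$ |
|---|---|---|
| $\mathcal V$ | $\sigma n\big((\ln n)^{3/4}+\gamma^{-1/2}\big)$ | $\sigma n\big((\ln n)^{1/4}+\gamma^{-1/2}\big)$ |
| $\mathcal V_2$ | $\sigma n\big((\ln n)^{3/4}+\gamma^{-1/2}\big)$ | $\sigma n\gamma^{-1/2}$ |

(b) For every family in Assumption 1, $W_n(\gamma)\le C(\ln n)^{3/4}W_n^{\rm id}(\gamma)$. For fixed $\gamma$, the family $\mathcal V_2$ attains this order.

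(c) For every $n\ge2$, there are independent deviations with laws in $\mathcal V_2$ such that
$$\mathrm P\Big(T(\tilde{\boldsymbol z})\le c\,\sigma n(\ln n)^{3/4}\Big)\le C(\ln n)^{-3/2}.$$

**Proof:** (a) For both families and $p\le1/4$, we have $\eta(p)=\sigma\sqrt{(1-p)/p}$. The upper bound is the Cauchy–Schwarz inequality. It is attained by the two-point law whose upper value has probability $p$. Thus $a_k\asymp\sigma$ and $j\eta(p_j)\asymp\sigma n\gamma^{-1/(2j)}$, and Theorem 1 gives the order of $W_n(\gamma)$.

Next, apply Theorem 1 to each one-element family $\{F\}$. The supremum over $F$ commutes with the maximum over $j$, so
$$W_n^{\rm id}(\gamma)\asymp\sup_{F\in\mathcal F}A_n(\{F\})+B_n(\gamma).\tag{4.1}$$

For a single law in $\mathcal V$, monotonicity of CVaR and Hardy's inequality give
$$\frac34\sum_ka_k^2\le\int_0^1CVaR_{1-p}(\tilde z)^2\,dp\le4\sigma^2.$$
Hölder's inequality then gives $A_n(\{F\})\le C\sigma nK^{1/4}$.

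For the converse, let $V=\min\{U^{-1/2},2^K\}$ with $U$ uniform. Then $\mathrm E(V)\le2$ and $\mathrm E(V^2)\le3K$. Center $V$ and scale it to variance $\sigma^2$. The resulting law has $a_k\ge\sigma/(2\sqrt{3K})$ for $2\le k\le K$, which gives the matching bound when $K\ge2$. When $K=1$, the term $B_n(\gamma)$ suffices.

Finally, consider a two-point law whose upper value has probability $p_0$. Its upper value is at most $\sigma/\sqrt{p_0}$, and $\mathrm E(\tilde z^+)\le\sigma\sqrt{p_0}$. Hence
$$a_k\le\sigma\min\big\{2^{-k}/\sqrt{p_0},\ 2^k\sqrt{p_0}\big\}.$$
Summing two geometric series gives $A_n(\{F\})\le C\sigma n$.

(b) Proposition 1 gives $A_n\le K^{3/4}B_n(\gamma)$. Combine this with Theorem 1 and (4.1). Attainment follows from (a).

(c) Choose laws in $\mathcal V_2$ with $\mathrm E(T)\ge W_n(1)/2$. The function $T$ is 1-Lipschitz in each coordinate, so the Efron–Stein inequality gives $\mathrm{Var}(T)\le2n(n+1)\sigma^2$. Apply Chebyshev's inequality and (a). ∎

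**Remark:** By (c), the factor $(\ln n)^{3/4}$ is not caused by the use of CVaR. For large $n$, any method that guarantees a fixed positive probability of meeting the target over $\mathcal V$ needs a margin of this order.

### 4.2 Known Support or Forward Deviation

The forward deviation [6] of a zero mean variable $\tilde z$ is the least $s\ge0$ such that $\mathrm E\exp(\beta\tilde z)\le\exp(s^2\beta^2/2)$ for all $\beta>0$.

**Proposition 2.** Let $\kappa\ge2$, and let $\mathcal F$ consist of the laws in $\mathcal V$ with forward deviation at most $\kappa\sigma$. Then
$$c\,\sigma n\big(\ln\min\{n,\kappa\}\big)^{3/4}\le W_n(\gamma)\le C\sigma n\Big(\big(\ln\min\{n,\kappa\}\big)^{3/4}+\gamma^{-1/2}\Big).$$
The same bounds hold if the deviation condition is replaced by $\tilde z\le\kappa\sigma$.

**Proof:** For $k\le\log_2\kappa$, take the two-point law in $\mathcal V$ whose upper value has probability $4^{-k}$. Its upper value and half its range are both at most $2^k\sigma$. By Hoeffding's lemma, it belongs to both families. Thus $a_k\ge\sigma\sqrt3/2$ for these $k$.

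In the other direction, $a_k\le\sigma$ and $B_n(\gamma)\le2\sigma n\gamma^{-1/2}$. For $p\le1/4$, both families satisfy $\eta(p)\le\kappa\sigma\sqrt{2\ln(1/p)}$. This is immediate for the support condition, and it is Theorem 5(d) of [5] for the deviation condition. Hence $a_k\le2\sigma\sqrt k\,2^{-k/2}$ for $k>2\log_2\kappa$. Apply Theorem 1. ∎

### 4.3 Comparison with the Deflected Linear Decision Rule

For the family $\mathcal V$, the support and the deviation measures are unrestricted. Of the five bounds in Theorem 5 of [5], only the covariance bound is then finite on nonconstant affine functions. It is
$$\pi(y^0+\boldsymbol y'\boldsymbol z)=\tfrac12\Big(y^0+\sqrt{(y^0)^2+\sigma^2\|\boldsymbol y\|_2^2}\Big).$$

The project model in Section 5.1 of [5] assigns an affine function $v_i(\boldsymbol z)$ to each node, with $v_{(0,0)}=0$. After removal of the nominal durations, the slack on arc $e=(i,j)$ is
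$$s_e=v_j-v_i-z_e=s_e^0+\boldsymbol s_e'\boldsymbol z.$$
With no additional resources, the margin certified by that model is
$$D_n(\gamma)=\inf_{\beta,\,v}\Big\{\beta+\frac1\gamma\pi(v_{(n,n)}-\beta)+\frac1\gamma\sum_e\pi(-s_e)\Big\}.$$

**Theorem 4.** For the family $\mathcal V$,
$$\frac{\sigma n^2}{2\sqrt{(n+1)\gamma}}\le D_n(\gamma)\le2\sigma n\sqrt{\frac{n+1}\gamma},\qquad\text{and hence}\qquad\frac{D_n(\gamma)}{W_n(\gamma)}\asymp\frac{\sqrt n}{1+\sqrt\gamma\,(\ln n)^{3/4}}.$$

**Proof:** For the upper bound, give a node at distance $d$ from the origin the constant value $td$, and take $\beta=2nt$. Then $\pi(-s_e)\le\sigma^2/(4t)$. Choose $t=\frac\sigma2\sqrt{(n+1)/\gamma}$.

For the lower bound, consider the $n+1$ paths that make all their horizontal steps in one row, together with their mirror images in the diagonal. Their average is a unit flow $\phi$ with $\phi_e\ge1/(2n+2)$ on every arc. No path contains both an arc and its mirror image, so symmetry gives $\phi_e\le1/2$.

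For $p\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\pi(y^0+\boldsymbol y'\boldsymbol z)\ge py^0+\sigma\sqrt{p(1-p)}\,\|\boldsymbol y\|_2.$$
Use $p=\gamma$ for the terminal node and $p=\gamma\phi_e$ for arc $e$. Flow conservation gives $\sum_e\phi_es_e^0=v^0_{(n,n)}$, so all constant terms cancel. The objective is therefore at least
$$\frac{\sigma}{2\sqrt{(n+1)\gamma}}\sum_e\|\boldsymbol s_e\|_2.$$

Around a unit square, the node functions cancel in the signed sum of the four slacks. The remaining coefficient vector has norm $2$, so the four norms sum to at least $2$. There are $n^2$ squares and each arc lies in at most two. Thus $\sum_e\|\boldsymbol s_e\|_2\ge n^2$.

The order of the ratio follows from Theorem 3(a). ∎

## 5. CONCLUSION

### 5.1 Summary of Results

All statements below concern square grids with equal nominal durations and independent deviations.

- **Worst case margin:** Up to absolute constants, the margin at every risk level is determined by the worst case CVaR curve of one activity.
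- **Identical laws:** Assuming a common law can understate the margin by a factor of order $(\ln n)^{3/4}$, and never by more.
- **Limit of improvement:** With known mean and variance and a fixed risk level, the best safe margin has order $\sigma n(\ln n)^{3/4}$. The deflected linear decision rule requires order $\sigma n^{3/2}$.

### 5.2 Future Studies

The constants in Theorem 1 are large. The theorem settles orders of growth, but gives no numerical improvement on a network as small as the one tested in [5]. Useful constants remain to be found. It also remains to determine for which other networks the single activity curve $\eta$ determines the margin.

## APPENDIX

We prove the upper bound in Theorem 1. For the mean, stochastic domination leads to the setting of [2, 3]. We give a direct argument that covers all risk levels. The counting in Lemma 4 is a lattice version of the first moment method of Berger and Torri [4].

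### A.1 An Energy Estimate

Call $S\subset\{1,\ldots,2n\}\times\mathbb Z$ *admissible* if its points have distinct times. Let $f_S$ be the piecewise linear interpolant of $S\cup\{(0,0),(2n+1,n)\}$, and put $\mathcal D(S)=\int(f_S')^2$.

Inserting a point $(t,x)$ between neighboring times $t^-<t<t^+$ increases $\mathcal D$ by
$$\big(x-f_S(t)\big)^2\Big(\frac1{t-t^-}+\frac1{t^+-t}\Big).\tag{A.1}$$

In this appendix, the horizontal arc with tail $(i,j)$ is identified with the point $(i+j+1,j)$. A path then becomes a function with $n$ unit steps of slope one and all other steps of slope zero. By (A.1), every set $S$ of horizontal arcs on a common path has $\mathcal D(S)\le n$.

**Lemma 4.** Let $S$ be admissible and $p,\beta>0$. Then
$$\sum_{S'}(3p)^{|S'|}\exp\Big(-\beta\big(\mathcal D(S\cup S')-\mathcal D(S)\big)\Big)\le2\exp\Big(22n\big(p+p^{2/3}\beta^{-1/3}\big)\Big),$$
where $S'$ ranges over the sets disjoint from $S$ for which $S\cup S'$ is admissible.

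**Proof:** Insert the points $(t_i,x_i)$ of $S'$ from left to right. Let $\Delta_i=t_i-t_{i-1}$, with $t_0=0$. By (A.1), the $i$th insertion adds at least $(x_i-m_i)^2/\Delta_i$, where $m_i$ depends only on $S$, $t_i$ and the earlier points. For every real $m$,
$$\sum_{x\in\mathbb Z}\exp\big(-\beta(x-m)^2/\Delta\big)\le1+2\sqrt{\Delta/\beta}.$$

Sum over the heights from right to left. Since $\sum_i\Delta_i\le2n$, for any $\omega>0$ the sum in the lemma is at most
$$\exp(2n\omega)\sum_{N\ge0}R^N,\qquad R=3p\sum_{\Delta\ge1}\exp(-\omega\Delta)\Big(1+2\sqrt{\Delta/\beta}\Big).$$
We have $\sum_\Delta\exp(-\omega\Delta)\le\omega^{-1}$ and $\sum_\Delta\Delta\exp(-\omega\Delta)\le\omega^{-2}$. The Cauchy–Schwarz inequality gives
$$R\le3p\big(\omega^{-1}+2\beta^{-1/2}\omega^{-3/2}\big).$$
For $\omega=11(p+p^{2/3}\beta^{-1/3})$, this is at most $3/11+6/11^{3/2}<1/2$. ∎

### A.2 Proof of the Upper Bound in Theorem 1

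Write $B=B_n(\gamma)$. Realize $\tilde z_e=q_e(U_e)$ with independent uniform variables $U_e$. By (2.1), $q_e(u)\le\eta(u)$. Therefore
$$\tilde z_e\le X_e+(\tilde z_e-\eta(p_1))^+,\qquad X_e=\eta(\max\{U_e,p_1\}).$$

*Step 1: The largest delays.* The probability $p'=\mathrm P(\tilde z_e>\eta(p_1))$ is at most $p_1=\gamma/(4n^2)$. By Lemma 1(c),
$$\mathrm E(\tilde z_e-\eta(p_1))^+\le\int_0^{p'}q_e\le2p_1\eta(p_1).$$
There are at most $4n^2$ arcs. By Lemma 1(a), the sum of these positive parts has $CVaR_{1-\gamma}$ at most $2\eta(p_1)\le2B$.

Let $H$ be the largest sum of the $X_e$ over the horizontal arcs of a path. Its vertical counterpart has the same law. Hence
$$CVaR_{1-\gamma}(T)\le2B+2\,CVaR_{1-\gamma}(H).\tag{A.2}$$

Put $w=1+\ln(1/\gamma)$ and $M=\max\{0,\lfloor\log_2(n/w)\rfloor\}$. Then $2^{-M}\le2w/n$. If $M\ge1$, we also have $M\le K$ and $2^Mw\le n$.

We have $H\le H_1+H_2$, where $H_1$ and $H_2$ are the corresponding maxima restricted to arcs with $U_e\ge4^{-M}$ and $U_e<4^{-M}$, respectively.

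*Step 2: Frequent delays.* We show that
$$CVaR_{1-\gamma}(H_1)\le358A_n.\tag{A.3}$$
This is trivial if $M=0$ or $A_n=0$. Otherwise, scale so that $\sum_{k\le K}a_k^{4/3}=1$.

Say that an arc has level $k$ if $4^{-k}\le U_e<4^{1-k}$. This has probability at most $4^{1-k}$, and it implies $X_e\le2^ka_k$.

For disjoint sets $S_k,\ldots,S_M$ with admissible union, define
$$E_j=\mathcal D(S_j\cup\cdots\cup S_M)-\mathcal D(S_{j+1}\cup\cdots\cup S_M)\ge0.$$
For each $k\le M$ with $a_k>0$, let
$$Z_k=\sum\exp\Big(|S_k|-\frac1{a_k}\sum_{j=k}^M2^{-j}E_j\Big).$$
The outer sum is over all such tuples in which each $S_j$ consists of horizontal arcs of level $j$. The tuple of empty sets shows that $Z_k\ge1$. Indices with $a_k=0$ contribute nothing to $H_1$ and are omitted from the sums over $k$ below.

A fixed tuple occurs in $Z_k$ with probability at most $\prod_j(4^{1-j})^{|S_j|}$. Sum successively over $S_k,S_{k+1},\ldots,S_M$, using Lemma 4 with $p=4^{1-j}$ and $\beta=2^{-j}/a_k$. This gives
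$$\ln\mathrm E(Z_k)\le(M-k+1)+176n\big(4^{-k}+2^{-k}a_k^{1/3}\big).$$

Now take any path, and let $S_j$ be its set of horizontal arcs of level $j$. Then $\sum_jE_j\le n$. The corresponding term of $Z_k$ shows that
$$a_k|S_k|\le a_k\ln Z_k+\sum_{j=k}^M2^{-j}E_j.$$
Multiply by $2^k$, sum over $k$, and maximize over paths. We obtain
$$H_1\le2n+\sum_{k\le M}2^ka_k\ln Z_k.$$
Subadditivity, Lemma 1(b) and $a_k\le1$ now give
$$\begin{aligned}CVaR_{1-\gamma}(H_1)&\le2n+\sum_{k\le M}2^k\Big(\ln\frac1\gamma+M-k+1\Big)+176n\sum_{k\le M}\big(2^{-k}+a_k^{4/3}\big)\\&\le2n+4\cdot2^Mw+352n\ \le\ 358n.\end{aligned}$$
This proves (A.3).

*Step 3: Rare delays.* Extend the definition of $p_j$ to all integers $j\ge1$. The sequence increases to infinity. Let $J_e$ be the largest $j$ with $p_j\le\max\{U_e,p_1\}$. Then
$$X_e\le\frac B{J_e}+\frac Bn,\qquad\mathrm P(J_e<j)\le p_j.$$
Thus $H_2\le B(1+Y)$, where $Y$ is the largest sum of $1/J_e$ over the horizontal arcs of a path that have $U_e<4^{-M}$.

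Define
$$\mu=\mathrm E\Big(\exp\big(w/(2J_e)\big)\,\mathbf 1\{U_e<4^{-M}\}\Big).$$
The event $J_e\ge w$ contributes at most $\frac53\,4^{-M}\le\frac53\cdot4w^2/n^2$. For each $i\ge0$ with $2^i<w$, the event $2^i\le J_e<2^{i+1}$ contributes at most
$$\exp\big(w/2^{i+1}\big)\,p_{2^{i+1}}\le\frac53\cdot\frac{4^i}{n^2}.$$
Summing gives $\mu\le\frac53\big(4+\frac43\big)w^2/n^2\le9w^2/n^2$.

The number of sets of $N$ horizontal arcs on a common path is at most
$$\binom nN\binom{n+N}N\le\frac{(2n^2)^N}{(N!)^2}.$$
Bound the maximum defining $\exp(wY/2)$ by the sum over these sets. Independence gives
$$\mathrm E\exp(wY/2)\le\sum_{N\ge0}\frac{(2n^2\mu)^N}{(N!)^2}\le\exp\Big(2\sqrt{2n^2\mu}\Big)\le\exp(9w).$$
By Lemma 1(b), $CVaR_{1-\gamma}(Y)\le20$, so $CVaR_{1-\gamma}(H_2)\le21B$.

Combining this with (A.2) and (A.3), we conclude that
$$CVaR_{1-\gamma}\big(T(\tilde{\boldsymbol z})\big)\le2B+2(358A_n+21B)=716A_n+44B_n(\gamma).\qquad∎$$
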